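# No Efficient Criterion Characterizes When Optimal Policies Tend To Seek Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theorems derive power-seeking tendencies from symmetries of a Markov decision process (MDP). We ask whether these sufficient conditions can be extended to a checkable condition which is also necessary. They cannot. We prove that deciding whether a tendency holds is coNEXP-complete, for POWER, for the optimality probability of actions, and for average optimality. With only three non-terminal states, it is already coNEXP-hard to tell whether every reward distribution has at most 1% of its permutations opposing the tendency, or some distribution has at least 99% opposing it. It follows, without any complexity-theoretic assumption, that every sound and efficiently checkable criterion misses infinitely many overwhelming tendencies. We also construct false tendencies whose counterexamples all mix exponentially many reward functions.

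## 1 Introduction

Turner et al. [2021] gave a precise meaning to the claim that optimal policies tend to seek power. Take any distribution over reward functions and permute the states in every possible way. The tendency holds if the permuted distributions favoring the power-seeking choice are never outnumbered by those opposing it.

This statement concerns every distribution, yet their theorems establish it with a very short certificate: an involution which embeds one set of options in another. Does every true tendency have a short explanation? Exact symmetry is fragile, but one might hope that approximate symmetry, majorization, or some other checkable condition accounts for the remaining cases.

We show that no such condition exists. Section 3 measures a tendency by its worst-case *dissent*. Section 4 shows that the permutations of a small MDP can simulate an exponentially large election. Section 5 uses these elections to determine the complexity of power-seeking tendencies (theorem 5.1). That complexity is high enough to rule out efficient criteria unconditionally (theorem 5.3).

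## 2 Related work

Turner and Tadepalli [2022] extend the symmetry arguments to retargetable decision-makers and obtain $k$-to-one majorities from multiple symmetries. Krakovna and Kramar [2023] apply retargetability to goals consistent with training. Tarsney [2025] proves convergence results for orderings of decision trees under symmetric priors, and shows that such orderings are incomplete. Thorstad [2026] disputes the bearing of orbit counts on real agents. We know of no earlier work on the complexity of the orbit relation or on whether it admits certificates.

Solving an MDP for one reward function takes polynomial time [Papadimitriou and Tsitsiklis, 1987]. Our problem is closer to satisfying as many linear inequalities as possible [Amaldi and Kann, 1995], except that the system is exponentially large and invariant under a group. Translation-invariant problems on grids are known to be NEXP-hard [Gottesman and Irani, 2009; Aharonov and Irani, 2022]. The reversal of a majority under mixing resembles the voting paradox of Anscombe [1976].

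Our reduction adapts the proof of MIP = NEXP [Babai et al., 1991]. We credit its other ingredients where they are used.

## 3 Dissent quantifies how badly a tendency can fail

We use the formalism of Turner et al. [2021]. Appendix A contains all proofs.

Consider a finite rewardless MDP with $N$ states and reward functions $R\in\mathbb R^N$. A state is *terminal* if every action stays there. A stationary deterministic policy $\pi$ started at $s$ has visit distribution $\mathbf f^{\pi,s}(\gamma)=\sum_t\gamma^t\,\mathbb E[\mathbf e_{s_t}]$. The *options* at $s$ are the probability vectors
$$O(s,\gamma)=\Big\{\lim_{\gamma^*\to\gamma}\tfrac{1-\gamma^*}{\gamma^*}\big(\mathbf f^{\pi,s}(\gamma^*)-\mathbf e_s\big)\ \Big|\ \pi\Big\}.$$
The set $O(s,1)$ consists of the recurrent state distributions (RSDs). Write $h_X(R)=\max_{\mathbf x\in X}\mathbf x^\top R$.

**Definition 3.1 (Comparisons).** A *comparison* is an MDP together with functions $f_1,f_2$ of a reward distribution $\mathcal D$, of one of three types.

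1. *POWER*, for $\gamma\in[0,1]$. The functions are $\mathbb E_{\mathcal D}[h_{O(s,\gamma)}]$ and $\mathbb E_{\mathcal D}[h_{O(s',\gamma)}]$ for two states $s,s'$. Here $\mathcal D$ has bounded support.
2. *Action optimality*, for $\gamma\in(0,1)$. The functions are the probabilities that actions $a$ and $a'$ are optimal at a state $s_0$.
3. *Average optimality*. The functions are the probabilities that $h_A=h_{O(s_0,1)}$ and that $h_B=h_{O(s_0,1)}$, for two sets of RSDs $A,B\subseteq O(s_0,1)$.

These are the comparisons made in proposition 6.6, proposition 6.9 and theorem 6.13 of Turner et al. [2021]. In each case $f_1(\mathcal D)-f_2(\mathcal D)=\mathbb E_{R\sim\mathcal D}[g(R)]$, where the *margin* $g(R)$ is the difference for the single reward function $R$. As computational inputs, comparisons list their transition probabilities, $\gamma$, and the vectors of $A$ and $B$ explicitly as rational numbers.

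**Definition 3.2 (Tendency and dissent).** Let $n_+(\mathcal D)$ and $n_-(\mathcal D)$ count the permutations $\phi\in S_N$ for which $f_1(\phi\cdot\mathcal D)-f_2(\phi\cdot\mathcal D)$ is positive and negative, respectively. Write $f_1\ge^k_{\rm most}f_2$ if $n_+(\mathcal D)\ge k\,n_-(\mathcal D)$ for every $\mathcal D$. The *dissent* of the comparison is $\max_{\mathcal D}n_-(\mathcal D)/N!$.

Counting permutations counts every element of an orbit equally often. Thus $k=1$ gives the original relation $\ge_{\rm most}$, and larger $k$ gives the relation of Turner and Tadepalli [2022]. Dissent determines all of these relations, even though some permutations may tie.

**Proposition 3.3 (Dissent determines the tendency).** For $k>0$, $f_1\ge^k_{\rm most}f_2$ iff the dissent is at most $\frac1{k+1}$.

## 4 Small environments can hold exponentially large elections

Think of the permutations as voters, and of $\mathcal D$ as a campaign against the tendency. Adding a reward function to $\mathcal D$ may attract one voter while alienating many others. The campaign can still succeed if it keeps alienating the same voters.

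**Definition 4.1 (Election).** An *election* consists of a product $G$ of finite cyclic groups, a set $U\subseteq G\setminus\{0\}$, and, for each $u\in U$, a conjunction $C_u$ of literals in Boolean variables $b_1,\dots,b_d$. For $b\in\{0,1\}^d$, let $J(b)=\{u\in U\mid b\text{ satisfies }C_u\}$.

A *campaign* is a function $w:G\times\{0,1\}^d\to[0,\infty)$. It *wins* the voter $y\in G$ if
$$\operatorname{pro}(y):=\sum_b w(y,b)\ >\ \operatorname{con}(y):=\sum_b\sum_{u\in J(b)}w(y-u,b).$$
The *value* of the election is the largest fraction of voters which a campaign wins.

Let $\|G\|$ be the sum of the orders of the cyclic factors. The election has size $\|G\|+d+|U|$, so the number of voters can be exponential in its size.

**Theorem 4.2 (Every election is an orbit vote).** Fix a comparison type and, for types 1 and 2, a rational $\gamma$ in its range. Any election can be converted in polynomial time into a comparison whose dissent equals the election's value. The MDP has $\|G\|+d+9$ states, and all but three are terminal.

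As a case study, take $G=\mathbb Z_2^m\times\mathbb Z_L$ with $L=2^d$, and read $b$ as an element of $\mathbb Z_L$. Let $J(b)=\{(\mathbf e_i,b)\mid i\le m\}$. Each vertex of the hypercube is a district of $L$ voters. Courting one voter alienates a voter in each of the $m$ adjacent districts.

A small campaign loses badly, because small sets of districts have large boundaries. Now consider the campaign which courts every $(x,l)$ with $l\ne0$, using $b=-l$. It alienates only the voters $(y,0)$, and wins a $1-1/L$ fraction of the electorate.

**Proposition 4.3 (A false tendency can survive every small test).** Fix a type, $\gamma$, and $\varepsilon\in(0,\frac12)$. There are $c>0$ and comparisons with arbitrarily large $N$ such that:

1. every $\mathcal D$ supported on at most $2^{cN}$ reward functions has $n_-(\mathcal D)\le\varepsilon\, n_+(\mathcal D)$;
2. the dissent is at least $1-\varepsilon$.

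In particular, an overwhelming tendency on the orbit of each individual reward function does not imply a tendency for distributions.

## 5 Some power-seeking tendencies have no short explanation

### 5.1 Deciding a tendency is coNEXP-complete

In the case study, a campaign succeeds when its local choices agree across the hypercube. The conjunctions $C_u$ can demand more: the local choices must fit together into an exponentially long proof.

**Theorem 5.1 (The complexity of power-seeking tendencies).** Fix a comparison type and, for types 1 and 2, a rational $\gamma$ in its range.

1. For every fixed rational $k>0$, deciding whether $f_1\ge^k_{\rm most}f_2$ is coNEXP-complete.
2. For every fixed $\varepsilon\in(0,\frac12)$, it is coNEXP-hard to distinguish dissent at most $\varepsilon$ from dissent at least $1-\varepsilon$.

Hardness holds under polynomial-time many-one reductions, for MDPs with three non-terminal states.

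By part 2, the difficulty does not come from close votes. No exponential-time algorithm approximates dissent to a fixed additive error below $\frac12$, unless EXP = NEXP. For POWER, the hard instances compare two states which each offer a single choice among explicitly listed lotteries, and the same instances work for all $\gamma\in[0,1]$.

### 5.2 Every efficient criterion misses overwhelming tendencies

**Definition 5.2 (Criterion).** A *criterion* is an algorithm which reads a comparison and a proposed certificate. It *certifies* the comparison if it accepts some certificate. It is *sound* if it only certifies comparisons with $f_1\ge_{\rm most}f_2$. Its running time is measured against the description length $n$ of the comparison.

An MDP with three non-terminal states has polynomially many visit distribution functions. On such MDPs, the copy conditions of Turner et al. [2021] are polynomial-time criteria, with involutions as certificates.

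**Theorem 5.3 (No efficient criterion is necessary and sufficient).** Fix a type, $\gamma$, and $\varepsilon\in(0,\frac12)$. There is $c>0$ such that every sound criterion running in time $O(2^{n^c})$ fails to certify infinitely many comparisons with dissent at most $\varepsilon$ and three non-terminal states.

Checking a formal proof is itself a criterion. So in any sound proof system with polynomial-time proof checking, infinitely many of these true tendencies have no proof shorter than $2^{n^{\Omega(1)}}$.

## 6 Discussion

Suppose an auditor finds none of the known symmetries in an environment. The environment may still have an overwhelming tendency, and this remains possible whichever efficient checks the auditor adds. Testing sample distributions has the opposite weakness: by proposition 4.3, every test of feasible size can support a false tendency.

**Future work.** Our MDPs are engineered, and they rely on small differences between transition probabilities. We have not determined the complexity for deterministic MDPs, or for the weaker relation which quantifies only over individual reward functions. Structured classes of environments may still have useful characterizations.

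**Societal impact.** These results limit one method of analyzing idealized agents. They do not show that trained agents are more or less likely to seek power.

**Conclusion.** Whether optimal policies tend to seek power is decidable, and it is coNEXP-complete. Symmetry explains some tendencies, but no efficiently checkable condition explains all of them.

## Appendix A Theoretical results

We write $\mu(X)$ for the density of a subset $X$ of a finite set. Other notation is local to each subsection.

### A.1 Basic properties of dissent

**Lemma A.1 (Ties can be removed).** If $n_+(\mathcal D)+n_-(\mathcal D)>0$, then the dissent is at least $n_-(\mathcal D)/(n_+(\mathcal D)+n_-(\mathcal D))$.

*Proof.* Let $v(\phi)=\mathbb E_{\mathcal D}[g(\phi\cdot R)]$. List $S_N$ in uniformly random order as $\phi_1,\phi_2,\dots$, and mix the distributions $\phi_i\cdot\mathcal D$ with weights proportional to $\lambda^i$. For small enough $\lambda>0$, the mixture's vote at $\phi$ is the sign of the first nonzero $v(\phi\phi_i)$. For each $\phi$, this sign is negative with the stated probability. Some ordering attains at least the expected number of negative votes. ∎

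*Proof of proposition 3.3.* If $n_+\ge kn_-$, then $n_-\le N!/(k+1)$. If $n_+<kn_-$ for some $\mathcal D$, then lemma A.1 gives dissent above $1/(k+1)$. ∎

**Lemma A.2 (Upper bound).** For rational $k>0$, deciding $f_1\ge^k_{\rm most}f_2$ is in coNEXP.

*Proof.* There are at most exponentially many options. By Cramer's rule, each is a rational vector of polynomial bit length which can be computed from its policy. An action is optimal at $s_0$ iff some policy taking it there induces a maximizing option.

Consider the hyperplanes $(\mathbf x-\mathbf x')^\top(\phi\cdot R)=0$, for all distinct options $\mathbf x,\mathbf x'$ and all $\phi$, together with the coordinate hyperplanes. These $2^{\mathrm{poly}}$ hyperplanes divide $\mathbb R^N$ into $2^{\mathrm{poly}}$ faces of all dimensions. Adding the hyperplanes one at a time and using linear programming, we find a rational point $R_j$ in each face in exponential time.

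Let $\mathbf v(R)=(g(\phi\cdot R))_{\phi\in S_N}$. For types 2 and 3, $\mathbf v$ is constant on each face. For type 1, it is linear on the closure of each face, which is a pointed cone generated by one-dimensional faces. So every $\mathbf v(R)$, and hence every $\mathbb E_{\mathcal D}[\mathbf v(R)]$, lies in the closed convex cone generated by the $\mathbf v(R_j)$. Conversely, every nonzero point of this cone is a positive multiple of $\mathbb E_{\mathcal D}[\mathbf v(R)]$ for a finitely supported $\mathcal D$.

To refute the tendency, guess a sign vector with $n_+<kn_-$. A linear program of exponential size checks whether the cone contains a point with those signs. ∎

### A.2 Every election is an orbit vote

Fix an election. Use terminal states $1,\dots,n$, where $n=\|G\|+d+6$, and non-terminal states $s_0,s,s'$. Let the cyclic factors of $G$ rotate disjoint blocks of the states $2,\dots,n-1$. This action is faithful. Write $P_x$ for the action of $x\in G$ on vectors, and $r\in\mathbb R^n$ for the terminal part of $R$.

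We will construct comparisons of each type with the following two properties.

- **(P1)** If $g(R)<0$, then $r$ is strictly increasing, and $g(P_uR)=-g(R)$ for all $u\in J(b(R))$. Here $b(\cdot)$ is a fixed measurable map into $\{0,1\}^d$.
- **(P2)** For each $b$ there is $R^b$ with $g(R^b)<0$ and $b(R^b)=b$. Its three non-terminal rewards are equal and exceed its terminal rewards. Apart from $R^b$ and the $P_uR^b$ with $u\in J(b)$, every rearrangement of $R^b$ has margin zero.

**Lemma A.3 (Orbits vote like elections).** Assume (P1) and (P2). For every $\mathcal D$ and $\phi$, there is a campaign such that
$$\mathbb E_{R\sim\phi\cdot\mathcal D}[g(P_yR)]\ \ge\ \operatorname{con}(y)-\operatorname{pro}(y)\qquad\text{for all }y\in G,\tag{1}$$
and at most $|\operatorname{supp}\mathcal D|$ voters have $\operatorname{pro}>0$. Moreover, the dissent equals the value of the election.

*Proof.* By (P1) and faithfulness, each $R$ has at most one $x$ with $g(P_xR)<0$. Let $w_R$ put weight $|g(P_xR)|$ on $(x,b(P_xR))$, and let $w_R=0$ if there is no such $x$. By (P1), $g(P_yR)\ge\operatorname{con}(y)-\operatorname{pro}(y)$ for the campaign $w_R$ and every $y$. Taking expectations gives (1) and the support bound. The cosets $G\phi$ partition $S_N$, so the dissent is at most the value.

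Conversely, take an optimal campaign $w$, which is nonzero. Give $P_{-x}R^b$ probability proportional to $w(x,b)/|g(R^b)|$. Each of the six permutations which act as $P_y$ on the terminal states then has expected margin proportional to $\operatorname{con}(y)-\operatorname{pro}(y)$. By (P2), all other permutations tie. Lemma A.1 shows that the dissent is at least the value. ∎

*Proof of theorem 4.2.* It suffices to arrange (P1) and (P2). At a state with too few actions, we repeat actions.

**Linear forms.** Let $\Delta_i=r_{i+1}-r_i$ and $\Delta_*=\Delta_{n-1}$. Let $\Lambda_0$ consist of the forms $5\Delta_i-\Delta_j$ for all $i,j$, including $i=j$. Associate to the literals $b_i$ and $\neg b_i$ the forms
$$8(\Delta_i-2\Delta_*)\qquad\text{and}\qquad 8(3\Delta_*-\Delta_i).$$
For $u\in U$, let $\Lambda_u$ be $\Lambda_0$ together with the forms of the literals in $C_u$. Identify forms with their coefficient vectors. Each has coefficient sum zero and $1$-norm at most 64. For $u\in U\cup\{0\}$, put
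$$\beta_u(r)=\max\big(0,\ \min_{\ell\in\Lambda_u}\ell(r)\big).$$
If $\beta_u(r)>0$, then the gaps $\Delta_i$ are positive and within a factor 5 of each other.

Set $b_i(R)=1$ iff $\Delta_i\ge\frac52\Delta_*$. The two forms of a variable sum to $8\Delta_*$. So when $\beta_0(r)>0$, every literal true under $b(R)$ has form at least $4\Delta_*\ge\beta_0(r)$. Therefore
$$\beta_u(r)=\beta_0(r)\qquad\text{for all }u\in J(b(R)).\tag{2}$$

Define $r^b$ by $r_1=0$, $\Delta_i=1+3b_i$ for $i\le d$, and $\Delta_i=1$ otherwise. Its entries lie in $[0,4n]$, it decodes to $b$, and $\beta_0(r^b)\ge1$. False literals have form $-8$, so $\beta_u(r^b)=0$ for $u\in U\setminus J(b)$.

**Lotteries.** Let $Z=n(n+1)/2$, $\mathbf p=(1,\dots,n)/Z$ and $\theta=1/(1000nZ)$. Define sets of probability vectors on the terminal states:
$$K=\{P_u(\mathbf p-\theta\ell)\mid u\in U\cup\{0\},\ \ell\in\Lambda_u\},\quad A=K\cup\{P_u\mathbf p\mid u\in U\},\quad B=K\cup\{\mathbf p\}.$$
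We claim that
$$h_A(r)-h_K(r)=\theta\sum_{u\in U}\beta_u(P_{-u}r),\qquad h_B(r)-h_K(r)=\theta\beta_0(r).\tag{3}$$
At most one of all these $\beta$ terms is nonzero, since at most one $P_{-u}r$ is strictly increasing. If $\beta_u(P_{-u}r)=0$, then some member of $K$ is at least as good as $P_u\mathbf p$.

Suppose $\beta_u(P_{-u}r)>0$, and let $\delta$ be the least gap of $P_{-u}r$. Every other rearrangement of $\mathbf p$ earns at least $\delta/Z$ less than $P_u\mathbf p$, as undoing an adjacent inversion shows. Each perturbation $\theta\ell$ changes the expected reward by at most $\theta\cdot64\cdot5n\delta<\delta/(2Z)$. So the best member of $K$ has index $u$, and $P_u\mathbf p$ exceeds it by exactly $\theta\beta_u(P_{-u}r)$. This proves (3).

**Types 1 and 3.** Let $s$ offer the lotteries $A$, let $s'$ offer $B$, and let $s_0$ choose between $s$ and $s'$. Then $O(s,\gamma)=A$ and $O(s',\gamma)=B$ for all $\gamma$, and $O(s_0,1)=A\cup B$. The margin is $h_A-h_B$ for type 1 and its sign for type 3. Equations (2) and (3) give (P1).

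Extend $r^b$ to $R^b$ with non-terminal reward $25n$. If a rearrangement moves this reward to a terminal state, then the sorted terminal rewards have one gap at most $4n$ and another at least $21n$. All $\beta$ terms then vanish. For the other rearrangements, $\beta_u(P_{-u}r)>0$ requires $r=P_ur^b$ with $u\in J(b)\cup\{0\}$. This gives (P2).

**Type 2.** Here the rewards at $s$ and $s'$ affect the choice at $s_0$, and we must control them. Let $s$ offer $A$ and let $s'$ offer $K$. Let $W\in\mathbb R^{n+2}$ be $(1-\gamma)$ times the optimal value function on the states other than $s_0$. It equals $r$ on terminal states, and
$$W(s)=(1-\gamma)R(s)+\gamma h_A(r),\qquad W(s')=(1-\gamma)R(s')+\gamma h_K(r).$$
Put $\rho=r_n-r_1$, $z=W(s)-W(s')$ and $\tau=\gamma\theta/(8n)$. Define two polyhedral cones of vectors $W$. Both require $r_1\le r_i\le r_n$ for all $i$, and in addition:
$$\mathcal C_+:\quad W(s')\ge r_n+\rho,\qquad z\ge\tau\rho;$$
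$$\mathcal C_-:\quad W(s')\ge r_n+2\rho,\qquad-\tau\rho\le z\le0,\qquad\ell(r)\ge\tfrac{\rho}{4n}\ \text{ for all }\ell\in\Lambda_0.$$
Each inequality has a *defining form*, its larger side minus its smaller side. Let $e$ be the form $z-\tau\rho/2$.

- On $\mathcal C_+$, we have $e\ge z/2\ge\tau\rho/2$. Every defining form of $\mathcal C_-$ is at least $-\max(7\rho,z)\ge-14|e|/\tau$.
- On $\mathcal C_-$, we have $e\le-\tau\rho/2$. Every defining form of $\mathcal C_+$ is at least $-2\tau\rho\ge-14|e|/\tau$.

Let $\mathbf q$ be uniform on the $n+2$ states and let $\lambda=\frac1{2(n+2)}$. At $s_0$, offer $a=\mathbf q+\lambda e$ and $a'=\mathbf q-\lambda e$. Also offer $a-\lambda\tau\ell/7$ for each defining form $\ell$ of $\mathcal C_+$, and $a'-\lambda\tau\ell/7$ for each defining form $\ell$ of $\mathcal C_-$. These are all probability vectors. An action is optimal iff it maximizes the expectation of $W$. The two bounds above show that $a$ is optimal iff $W\in\mathcal C_+$, and that $a'$ is optimal iff $W\in\mathcal C_-$.

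To check (P1), let $W\in\mathcal C_-\setminus\mathcal C_+$. Then $\rho>0$, so $\beta_0(r)\ge\rho/(4n)>0$. Apply $P_u$ with $u\in J(b(R))$. This fixes $r_1$ and $r_n$, and changes $W(s')$ by at most $\rho$. By (2) and (3), it raises $z$ by $\gamma\theta\beta_0(r)\ge2\tau\rho$. The result lies in $\mathcal C_+\setminus\mathcal C_-$.

To check (P2), extend $r^b$ with non-terminal reward $M=25n/(1-\gamma)$. Then $z=0$ and $W\in\mathcal C_-\setminus\mathcal C_+$. For any rearrangement, $r$ is nonconstant, so either cone requires $\rho>0$. If $M$ moves to a terminal state, either cone requires $r_n=M$ and $W(s')>M$, which is impossible. Otherwise $z=\gamma(h_A-h_K)$. Then $\mathcal C_+$ requires $r=P_ur^b$ with $u\in J(b)$, and $\mathcal C_-$ requires $r=r^b$. ∎

*Proof of proposition 4.3.* Apply theorem 4.2 to the case study, with $L\ge1/\varepsilon$ fixed. Then $N=2m+O(1)$ and the dissent is at least $1-\varepsilon$.

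Let $|\operatorname{supp}\mathcal D|\le2^{cN}$. Fix a coset $G\phi$ and its campaign from lemma A.3. Let $X$ be the set of districts containing a voter with $\operatorname{pro}>0$, and let $Y$ be $X$ together with its neighbors. By (1), the coset has at most $L|X|$ negative votes. It has at least $|Y|-|X|$ positive votes, because each district of $Y\setminus X$ has a voter with $\operatorname{con}>0=\operatorname{pro}$.

Assume $X\neq\emptyset$. A subset $Y$ of the hypercube spans at most $\frac12|Y|\log_2|Y|$ edges [Hart, 1976]. Ours spans at least $m|X|/2$ edges and has $|Y|\le(m+1)2^{cN}$. Hence
$$\frac{|Y|}{|X|}\ge\frac m{cN+\log_2(m+1)}\ge1+\frac L\varepsilon$$
for $c=\frac1{3(1+L/\varepsilon)}$ and large $m$. Sum over the cosets. ∎

### A.3 Proofs can be tested without knowing one's position

An election looks the same from every voter, so we need a proof system with the same invariance.

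**Definition A.4 (Tester).** A *tester* on $H=\mathbb F_p^m$ has offsets $o_1,\dots,o_q\in H$, with repetition allowed, an alphabet $\Sigma=\{0,1\}^\ell$, and a circuit accepting certain tuples in $\Sigma^q$. A list assignment $\mathcal L:H\to2^\Sigma$ *covers* $x$ if some accepted tuple has $\sigma_i\in\mathcal L(x+o_i)$ for all $i$. Let $\operatorname{cov}(\mathcal L)$ be the fraction of points covered. The tester is *satisfiable* if some assignment of singletons covers every point. Its size counts $p$, $m$, $q$, $\ell$ and the circuit.

The next lemma is a version of the multilinearity test of Babai et al. [1991] and Feige et al. [1996]. A *line* is always axis-parallel.

**Lemma A.5 (Multilinearity test).** Let $p\ge4m$ and $F:\mathbb F_p^m\to\mathbb F_p$. Let $u_i$ be the fraction of lines in direction $i$ on which $F$ is not affine, and let $u=\sum_iu_i$. If $u\le\frac16$, then $F$ differs from some multilinear polynomial on at most a $u$ fraction of points.

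*Proof.* We induct on $m$ under the weaker hypothesis $u\le\frac14(1-1/p)^m$. The case $m=0$ is trivial. Across the slices $x_m=a$, the corresponding sums average to $u-u_m$. So two slices have sum at most $(u-u_m)/(1-1/p)$, and induction applies to both. Interpolate their polynomials linearly in $x_m$ to get $\hat F$. The density $\delta$ of $\{F\ne\hat F\}$ satisfies
$$\delta\le\frac{2(u-u_m)}{1-1/p}+u_m\le\frac12.$$
On a line where $F$ is affine, the error set has density $0$, $1-1/p$ or $1$. Its indicator therefore has variance at most $1/p$ times that density. On other lines, the variance is at most $\frac14$. By the Efron–Stein inequality, the total variance is at most the sum over directions of the mean variance along a line. Thus $\delta(1-\delta)\le u/4+m\delta/p$. Since $\delta\le\frac12$ and $m/p\le\frac14$, we get $\delta\le u$. ∎

A *dependency quantified Boolean formula* (DQBF) consists of a Boolean formula $\varphi(x,y_1,\dots,y_k)$ and sets $D_1,\dots,D_k$ of $x$-variables. It is *true* if there are Boolean functions $y_j$, each depending only on $D_j$, which make $\varphi$ hold for all $x$. Deciding truth is NEXP-complete [Peterson et al., 2001].

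Arithmetize $\neg\varphi$ as a polynomial $\Phi_0$, of degree at most the formula size. Adjoin new variables $z_0,\dots,z_k$ to $x$, belonging to no $D_j$, and put
$$\Phi=z_0\Phi_0+\sum_{j=1}^kz_jy_j(1-y_j).$$
Let $x$ now have $m$ coordinates. Over any prime field, the DQBF is true iff there are multilinear polynomials $Y_j$, each involving only $D_j$, such that $\Phi(x,Y(x))$ vanishes on $\{0,1\}^m$. Let $\nu=\max(2,m,k,\deg\Phi)$ and $\eta=1/(20\nu^3)$.

**Lemma A.6 (A weak tester).** Given a DQBF and a prime $p\ge4\nu^2$, we can build a tester on $\mathbb F_p^m$ in time polynomial in $p$ and the formula size. If the DQBF is true, the tester is satisfiable. Otherwise, every assignment of singletons has $\operatorname{cov}\le1-\eta$.

*Proof.* We use the sum-check argument [Lund et al., 1992] with the linearization of Shen [1992]. An assignment of singletons encodes $\mathbb F_p$-valued tables $X_1,\dots,X_m$, $Y_1,\dots,Y_k$ and $Q_0,\dots,Q_m$. The tester is not told $x$, and $X(x)$ supplies a claimed position. It reads all lines through $x$ and checks the following.

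1. $X_j(x+t\mathbf e_i)=X_j(x)+t\,\mathbb 1_{i=j}$ for all $i,j,t$.
2. Each $Y_j$ is affine on each line, and constant in directions outside $D_j$.
3. $Q_0(x)=\Phi(X(x),Y(x))$ and $Q_m(x)=0$.
4. For each $i$, $Q_{i-1}$ has degree at most $\nu$ on the line in direction $i$, and with $\xi=X_i(x)$,
$$Q_i(x)=(1-\xi)\,Q_{i-1}(x-\xi\mathbf e_i)+\xi\,Q_{i-1}(x+(1-\xi)\mathbf e_i).$$

Given multilinear polynomials $\hat Y_j$, put $\hat Q_0=\Phi(x,\hat Y(x))$ and define $\hat Q_i$ by this recursion with $\xi=x_i$. All individual degrees are at most $\nu$, and $\hat Q_m$ is the multilinear polynomial agreeing with $\hat Q_0$ on $\{0,1\}^m$. If the DQBF is true, these tables and $X(x)=x$ pass everywhere.

Now suppose the DQBF is false and less than an $\eta$ fraction of points fail. By lemma A.5, each $Y_j$ and each $X_j-x_j$ is within distance $m\eta$ of a multilinear polynomial. If checks 1 or 2 require such a table to be constant in direction $i$, then the difference of its polynomial in direction $i$ vanishes on at least a $1-\eta-2m\eta>m/p$ fraction of points. By the Schwartz–Zippel lemma, that difference is zero. Thus the polynomial $\hat Y_j$ for $Y_j$ involves only $D_j$, and the polynomial for $X_j-x_j$ is constant. Translate the whole assignment so that these constants are zero.

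Call $x$ *good* if it passes, $X(x)=x$, and $Y(x)=\hat Y(x)$. The other points have density at most $\zeta=3\nu^2\eta$. Let $\epsilon_i$ be the density of $\{Q_i\ne\hat Q_i\}$. Then $\epsilon_0\le\zeta$. Since $\hat Q_m\ne0$, we also have $\epsilon_m\ge1-m/p-\zeta$.

Suppose $x$ is good and $Q_i(x)\ne\hat Q_i(x)$. By check 4, $Q_{i-1}$ and $\hat Q_{i-1}$ restrict to distinct polynomials of degree at most $\nu$ on the line through $x$ in direction $i$. So $\epsilon_{i-1}\ge(\epsilon_i-\zeta)(1-\nu/p)$, which gives $\epsilon_i\le\epsilon_{i-1}+\zeta+\nu/p$. Altogether,
$$1\le(m+2)\zeta+m(\nu+1)/p\le0.3+0.5,$$
a contradiction. ∎

The next lemma combines a small-bias construction of Alon et al. [1992b] with the expansion bound of Tanner [1984].

**Lemma A.7 (Expanding offsets).** Let $p\ge m^2$ and $\delta\in(0,1)$. In time $\operatorname{poly}(p,1/\delta)$ we can construct $T\subseteq\mathbb F_p^m$ such that $\mu(X+T)\ge\mu(X)/(\mu(X)+\delta)$ for every $X$.

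*Proof.* For uniform $a,b\in\mathbb F_p$, every nontrivial character of $b(1,a,\dots,a^{m-1})$ has expectation between $0$ and $m/p\le p^{-1/2}$. Sum $j$ independent copies, where $j$ is least with $p^{-j}\le\delta$. Let $\mathbf t$ be this sum and $T$ its support, so that $|T|\le(p/\delta)^2$. The function $F(y)=\Pr(y-\mathbf t\in X)$ is supported on $X+T$ and has mean $\mu(X)$. By Parseval, $\mathbb E[F^2]\le\mu(X)^2+\delta\mu(X)$. Apply Cauchy–Schwarz. ∎

We now copy each symbol along an expander, as in Alon et al. [1992a]. Doing this before taking products follows the idea of fortification [Moshkovitz, 2014].

**Lemma A.8 (Spreading).** Given a tester with $p\ge m^2$ and $\delta\in(0,1)$, we can build a new tester on $H$, in time polynomial in the size and $1/\delta$, which is satisfiable if the old one is. It has the following property for every $t$. If a new assignment $\mathcal L'$ has lists of size at most $t$ on at least a $\delta$ fraction of points, then some old assignment $\mathcal L$ has all lists of size at most $t$ and $\operatorname{cov}(\mathcal L')\le\operatorname{cov}(\mathcal L)+\delta$.

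*Proof.* Take $T$ from lemma A.7 with parameter $\delta^2/q$. The new alphabet is $\Sigma^T$. Entry $\tau$ of the symbol at $y$ is meant to copy the old symbol at $y+\tau$. For each $i$ and $\tau$, the new tester reads entry $\tau$ at offset $o_i-\tau$. It checks that the entries read for $i$ all equal one symbol $\sigma_i$, and that $(\sigma_i)$ is accepted. Satisfiability is preserved.

Let $X$ be the set of points with short lists. For each $h\in X+T$, fix a representation $h=y+\tau$ with $y\in X$, and let $\mathcal L(h)$ be the set of $\tau$-entries of $\mathcal L'(y)$. Leave the other lists empty. If $\mathcal L'$ covers $x$ and every $x+o_i$ lies in $X+T$, then $\mathcal L$ covers $x$. The second condition fails on at most a $q(1-\mu(X+T))\le\delta$ fraction of points. ∎

**Lemma A.9 (A tester which resists lists).** Fix $t\ge1$ and $\delta\in(0,1)$. From a DQBF we can build in polynomial time a tester which is satisfiable if the DQBF is true. If it is false, every assignment with lists of size at most $t$ on at least a $\delta$ fraction of points has $\operatorname{cov}<2\delta$.

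*Proof.* Fix $j$ with $t(2/3)^j<\delta$, and take a prime $p\ge(2j\nu)^2$ of polynomial size. Each step below preserves satisfiability, so assume the DQBF is false.

Spread the tester of lemma A.6 with parameter $\eta/2$ to get $\mathcal T_1$. An assignment which covers more than a $1-\eta/2$ fraction for $\mathcal T_1$ must have lists of size at least two on at least three quarters of the points.

Take $T$ from lemma A.7 with parameter $\eta/4$. Let $\mathcal T_2$ at $x$ run $\mathcal T_1$ at every point of $x+T$. We claim that every assignment for $\mathcal T_2$ satisfies
$$\operatorname{cov}(\mathcal L)\le\tfrac23\,\mathbb E_y|\mathcal L(y)|.\tag{4}$$
Let $X$ be the covered set, so that $X+T$ is covered for $\mathcal T_1$. If $\mu(X)>\frac12$, then $\mu(X+T)>1-\eta/2$, and the mean list size is at least $\frac32$. If $\mu(X)\le\frac12$, then $\mu(X+T)\ge\frac32\mu(X)$, and the lists on a translate of $X+T$ are nonempty. Both cases give (4).

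The *product* of two testers has group $H\times H'$, alphabet $\Sigma\times\Sigma'$ and offsets $(o_i,o'_{i'})$. It accepts the arrays $(\sigma_i,\sigma'_{i'})_{i,i'}$ built from two accepted tuples. The constants in (4) multiply under products. To see this, let the factors have constants $\kappa,\kappa'$, and define
$$\mathcal L_{y,\sigma}(y')=\{\sigma'\mid(\sigma,\sigma')\in\mathcal L(y,y')\},\qquad\mathcal L^{x'}(y)=\{\sigma\mid\mathcal L_{y,\sigma}\text{ covers }x'\}.$$
If $\mathcal L$ covers $(x,x')$, then $\mathcal L^{x'}$ covers $x$. Hence
$$\operatorname{cov}(\mathcal L)\le\kappa\,\mathbb E_{x',y}|\mathcal L^{x'}(y)|=\kappa\,\mathbb E_y\sum_\sigma\operatorname{cov}(\mathcal L_{y,\sigma})\le\kappa\kappa'\,\mathbb E_{y,y'}|\mathcal L(y,y')|.$$

The $j$th power of $\mathcal T_2$ has polynomial size, and lists of size at most $t$ cover less than a $\delta$ fraction for it. Spread it with parameter $\delta$. ∎

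### A.4 Elections can check exponentially long proofs

We first replace symbols by sets of group elements, in the manner of the set cover reduction of Lund and Yannakakis [1994]. Our sets must also remain distinguishable after translation.

**Lemma A.10 (Removing the alphabet).** Fix $\varepsilon\in(0,\frac12)$. From a DQBF we can compute in polynomial time:

- a product $G_0$ of cyclic groups, with $\|G_0\|$ polynomial and $|G_0|\ge1/\varepsilon$;
- distinct offsets $v_1,\dots,v_q\in G_0$;
- a CNF formula $\Psi(b_1,\dots,b_d)$ with $d\ge q$.

Say that $M\subseteq G_0$ *serves* $x$ if some $b$ satisfying $\Psi$ has $x+v_i\in M$ for all $i\le q$ with $b_i=1$. If the DQBF is true, some $M$ with $\mu(M)\le\varepsilon$ serves every point. Otherwise, every $M$ with $\mu(M)\le1-\varepsilon$ serves less than an $\varepsilon$ fraction of points.

*Proof.* Apply lemma A.9 with $t=\lceil10/\varepsilon^2\rceil$ and $\delta=\varepsilon/2$. Let the tester have group $H$, offsets $o_i$ and alphabet $\{0,1\}^\ell$. Take a prime $P\ge10(\ell+1)/\varepsilon^2$ of polynomial size. For each symbol $\sigma$, put
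$$F_\sigma(\xi)=\xi^{\ell+1}+\sum_{j=1}^\ell\sigma_j\xi^{j-1},\qquad Z_\sigma=\big\{\xi\in\mathbb F_P^3\ \big|\ \xi_3-\xi_2F_\sigma(\xi_1)\in\{1,\dots,\lfloor\varepsilon P\rfloor\}\big\}.$$
All $Z_\sigma$ have the same density $\alpha\in[\varepsilon/2,\varepsilon]$.

For $\sigma\ne\sigma'$, the polynomial $F_\sigma(\xi-a)-F_{\sigma'}(\xi-a')$ has degree at most $\ell$ and is nonzero. This is clear if $a=a'$. Otherwise its $\xi^\ell$ coefficient is $(\ell+1)(a'-a)\neq0$. So any translates of $Z_\sigma$ and $Z_{\sigma'}$ are independent conditional on $\xi_1$, except for at most $\ell$ values of $\xi_1$. Their indicators have covariance at most $\alpha\ell/P$. By Chebyshev's inequality, a union of translates for $t$ distinct symbols misses a fraction of $\mathbb F_P^3$ which is at most
$$\frac1{t\alpha}+\frac\ell{P\alpha}<\frac\varepsilon2.\tag{5}$$

Let $G_0=H\times\mathbb F_P^3$, and let the $v_i$ enumerate $\bigcup_i\{o_i\}\times\mathbb F_P^3$. Using auxiliary variables, let $\Psi$ say that the selected offsets are exactly $\bigcup_i\{o_i\}\times(z+Z_{\sigma_i})$, for some accepted tuple $(\sigma_i)$ and some $z\in\mathbb F_P^3$. This has a polynomial-size encoding by the Cook–Levin construction.

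If the symbols $\sigma(y)$ satisfy the tester, then $M=\bigcup_y\{y\}\times Z_{\sigma(y)}$ serves every $(x,\xi)$, using $z=-\xi$.

Suppose instead that the DQBF is false and $\mu(M)\le1-\varepsilon$. Let $\mathcal L(y)$ contain those $\sigma$ for which the fiber of $M$ over $y$ contains a translate of $Z_\sigma$. At least an $\varepsilon/2$ fraction of fibers have density at most $1-\varepsilon/2$. By (5), their lists have size less than $t$. If $M$ serves $(x,\xi)$, then $\mathcal L$ covers $x$. Lemma A.9 bounds the fraction of such $x$ below $\varepsilon$. ∎

A campaign may mix assignments $b$, violate $\Psi$, and use weights of very different magnitudes. The last step shows that none of this helps much.

**Lemma A.11 (Election values are hard to approximate).** Fix $\varepsilon\in(0,\frac12)$. From a DQBF we can compute in polynomial time an election of polynomial size. Its value is at least $1-\varepsilon$ if the DQBF is true, and at most $4\varepsilon$ otherwise.

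*Proof.* Apply lemma A.10, and let $\Psi$ have $c\ge1$ clauses. Put $L=\lceil(2q+2c^2)/\varepsilon\rceil$ and $G=G_0\times\mathbb Z_L^{c+1}$. Let $\mathbf e_0,\dots,\mathbf e_c$ be the standard generators of the second factor. The set $U$ has two kinds of elements:

- $(v_i,l\mathbf e_0)$, for $v_i\ne0$ and $l\in\mathbb Z_L$, with conjunction $b_i$;
- $(0,l\mathbf e_j)$, for $1\le j\le c$ and $l\ne0$, with conjunction the negation of clause $j$.

Suppose the DQBF is true, and take $M$ from lemma A.10. For each voter $(x,\mathbf l)$ with $x\notin M$, put weight one on a $b$ witnessing that $M$ serves $x$. Then $\operatorname{con}$ vanishes outside $M\times\mathbb Z_L^{c+1}$, so all of these voters are won.

Suppose the DQBF is false, and fix any campaign. A won voter $y$ has a probability distribution $\omega_y=w(y,\cdot)/\operatorname{pro}(y)$ on assignments. Call it *$j$-faulty* if $\omega_y$ violates clause $j$ with probability at least $1/(2c)$.

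If a coset of $\mathbb Z_L\mathbf e_j$ has $k$ such voters, then the one with least $\operatorname{pro}$ has $\operatorname{con}\ge(k-1)\operatorname{pro}/(2c)$. It is won, so $k\le2c$. Faulty voters therefore have density at most $2c^2/L$. Call the other won voters *clean*. Their distributions violate $\Psi$ with probability less than $\frac12$.

Fix the last $c$ coordinates, leaving a copy of $G_0\times\mathbb Z_L$. Call $x\in G_0$ *rich* if its fiber has at least $2q$ clean voters. Let $m(x)$ be the $2q$-th largest value of $\operatorname{pro}$ among them. We claim that rich points have density less than $3\varepsilon$.

Otherwise, since $|G_0|\ge1/\varepsilon$, we can split them into disjoint sets $X,Y$, each of density at least $\varepsilon$, with $m(x)\ge m(y)$ for all $x\in X$ and $y\in Y$. Fix $x\in X$, and let $\omega$ be the average of the distributions of its top $2q$ clean voters. Suppose $y=x+v_i\in Y$. Then $v_i\neq0$, and every voter in the fiber over $y$ has
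$$\operatorname{con}\ge2q\,m(x)\,\omega(b_i=1).$$
One of these voters is won with $\operatorname{pro}=m(y)\le m(x)$. Hence $\omega(b_i=1)<1/(2q)$. By a union bound, some $b$ satisfies $\Psi$ and has $b_i=0$ whenever $x+v_i\in Y$. So $G_0\setminus Y$ serves all of $X$, contradicting lemma A.10.

The campaign therefore wins at most a $3\varepsilon+2q/L+2c^2/L\le4\varepsilon$ fraction of voters. ∎

### A.5 Some power-seeking tendencies have no short explanation

*Proof of theorem 5.1.* Apply lemma A.11 with a rational parameter at most $\varepsilon/4$, and then theorem 4.2. False DQBFs give dissent at most $\varepsilon$, and true ones give dissent at least $1-\varepsilon$. This proves part 2. For part 1, choose $\varepsilon$ with $\varepsilon<\frac1{k+1}<1-\varepsilon$ and use proposition 3.3. Lemma A.2 gives membership in coNEXP. ∎

*Proof of theorem 5.3.* Let $\mathcal K$ be the set of descriptions $M$ of nondeterministic Turing machines which have no accepting run of at most $2^{|M|}$ steps on input $M$. Then $\mathcal K\in\mathrm{coNEXP}$. Theorem 5.1 maps members of $\mathcal K$ to comparisons with dissent at most $\varepsilon$, and non-members to comparisons with dissent at least $1-\varepsilon$. For some $j$, the output has length at most $|M|^j$ for all long $M$. Put $c=1/(2j)$.

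Suppose a sound criterion running in time $O(2^{n^c})$ missed only finitely many of the comparisons in the theorem. Add those to it as a table. Running the reduction and guessing a certificate then gives a nondeterministic machine which accepts exactly $\mathcal K$, in time $2^{O(\sqrt{|M|})}$. Pad this machine's description $M$ until its running time on input $M$ is below $2^{|M|}$. Then $M\in\mathcal K$ iff the machine accepts $M$, which holds iff $M\notin\mathcal K$. This is a contradiction. ∎
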